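# On the Alphabet Size of Homogeneous Superposition Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a two-receiver broadcast channel, Cover's homogeneous superposition coding achieves every rate pair of Bergmans's heterogeneous superposition coding, with auxiliary alphabets bounded in terms of the input alphabet. This paper shows that no such bound exists for three receivers. On a fixed channel with eight inputs, heterogeneous coding with binary layers achieves a curve of points on the boundary of the capacity region. The alphabet size that homogeneous codes need is unbounded along this curve, and is determined to within four letters. The converse holds for arbitrary codebooks, superposition maps, and decoders. More generally, for three receivers and any fixed input alphabet size of at least eight, the worst-case rate loss of $N$-ary homogeneous codes relative to the heterogeneous region is shown to be $\Theta(1/(N\log N))$.

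## I. Introduction

Superposition coding goes back to the work of Cover [3] and Bergmans [2] on broadcast channels, and their two papers build the codebook differently. In Cover's *homogeneous* scheme, each message selects a sequence from its own codebook, and the sequences are combined symbol by symbol. In Bergmans's *heterogeneous* scheme, the messages are ordered, and each has a fresh codebook for every value of the earlier ones. The homogeneous scheme can be assembled from point-to-point codes, and it underlies constructions such as the polar codes of [17] and the sliding-window codes of [16]. The alphabet size of these component codes is a basic measure of its complexity.

Wang, Şaşoğlu, Bandemer, and Kim [18] compared the schemes for two receivers. They proved that the homogeneous rate region always contains the heterogeneous one, sometimes strictly. Their proof, together with standard cardinality bounds, needs component alphabets of at most $q(q+1)$ letters for a channel with $q$ inputs.

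Cardinality bounds are also known for the Cover–van der Meulen region [8] and for Marton's region [7]. In the other direction, Salek and Smith [14] recently gave a capacity formula with independent message variables, and showed that its auxiliary alphabets must grow without bound near a boundary point of the Blackwell channel. That point is attained with small alphabets by binning. By [18], no two-receiver example can produce such a separation between the two superposition schemes. One may therefore ask whether homogeneous codes over bounded alphabets can always replace heterogeneous codes.

We show that they cannot once there are three receivers. We give a channel with eight inputs and a family of Pareto-optimal rate triples, each achieved by heterogeneous coding with binary layers. When the second rate is $R_2$ bits, the smallest alphabet with which homogeneous codes achieve the triple has
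$$\frac{1}{2R_2}+O(1)$$
letters, and $R_2$ can be arbitrarily small. The lower bound concerns all codes with the homogeneous structure, so structured codebooks, coded time sharing, and better decoding do not remove it. We also find the order of the resulting rate loss. Over all three-receiver channels with a fixed number $q\ge8$ of inputs, $N$-ary homogeneous codes lose $\Theta(1/(N\log N))$ in the worst case.

The obstruction comes from rare input symbols. Suppose that the second message is carried by the positions of a rare symbol. In a heterogeneous code these positions are drawn anew for each value of the first message, so they also help a third receiver to find the first message. A homogeneous code over $N$ letters can spread the positions in this way only by a factor of about $N$.

Section II defines the rate regions. Section III states and proves the results, with two estimates deferred to the Appendix. Section IV discusses their scope.

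Notation is as in [5], except that rates and information quantities are in nats from here on. We write $h(s)$ for the binary entropy, $d(s\|t)$ for the binary relative entropy, and $a^+=\max\{a,0\}$.

## II. Rate Regions for the $K$-Receiver BC

Let $W=p(y_1,\dots,y_K|x)$ be a memoryless broadcast channel with finite alphabets. Receiver $k$ wants the message $M_k$, and the messages are independent and uniform. A tuple $R=(R_1,\dots,R_K)$ is achievable if there are codes of length $n$, with at least $e^{nR_k}$ values of $M_k$, whose average error probability tends to zero. Our main interest is in $K=3$.

### A. Homogeneous Superposition Coding

A code is *$N$-ary homogeneous* if its encoder has the form
$$x_i(m_1,\dots,m_K)=\phi_i\big(v_{1i}(m_1),\dots,v_{Ki}(m_K)\big),\qquad v_{ki}(m_k)\in[1:N]. \tag{1}$$
The codebooks $v_k^n(\cdot)$, the maps $\phi_i$, and the decoders are arbitrary. Let $\mathscr R_{\rm hom}(N)$ be the closure of the set of tuples achievable by such codes. This region is closed under decreasing any rate. It is convex, because concatenation preserves (1).

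Cover's random codes are of this form. Let $V_1,\dots,V_K$ be independent, each with at most $N$ values, and let $X$ be a function of them. Let receiver $k$ decode for $m_k$, nonuniquely for the earlier messages, and treat the later messages as noise. The standard analysis [1], [5] shows that $R\in\mathscr R_{\rm hom}(N)$ if, for every $k$ with $R_k>0$,
$$\sum_{i\in\mathcal S}R_i\le I\big(V_{\mathcal S};Y_k\,\big|\,V_{[1:k]\setminus\mathcal S}\big)\qquad\text{whenever } k\in\mathcal S\subseteq[1:k]. \tag{2}$$

### B. Heterogeneous Superposition Coding

Fix a pmf $p(u_1,\dots,u_K)$ and a function $x(u_1,\dots,u_K)$. For each $(m_1,\dots,m_k)$, draw a sequence $u_k^n(m_1,\dots,m_k)$ conditionally independently, symbol by symbol from $p(u_k|u^{k-1})$ given the earlier layers. Receiver $k$ applies simultaneous nonunique decoding to the first $j(k)\ge k$ layers. This achieves, up to closure, the nonnegative tuples such that for each $k$ some $j(k)\ge k$ satisfies
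$$R_i+\dots+R_{j(k)}\le I\big(U_i,\dots,U_{j(k)};Y_k\,\big|\,U^{i-1}\big),\qquad i\in[1:k]. \tag{3}$$
The heterogeneous region $\mathscr R_{\rm het}$ is the closed convex hull of these tuples over all pmfs, functions, and orderings of the receivers. For $K=2$ it is the closure of the region $\operatorname{co}(\mathscr R_{UX}\cup\mathscr R_{VX})$ of [18].

Call a tuple *standard* if, for some ordering, (3) holds with $j(k)=k$ for all $k$. For three receivers this means
$$\begin{aligned}
R_1&\le I(U_1;Y_1), & R_3&\le I(X;Y_3|U_1,U_2),\\
R_2&\le I(U_2;Y_2|U_1), & R_2+R_3&\le I(X;Y_3|U_1),\\
R_1+R_2&\le I(U_1,U_2;Y_2),\qquad & R_1+R_2+R_3&\le I(X;Y_3).
\end{aligned} \tag{4}$$

The functional representation lemma [5, App. B] states that any pair $(U,X)$ can be realized with $X$ a function of $(U,V)$, where $V$ is independent of $U$ and $|\mathcal V|\le|\mathcal U|(|\mathcal X|-1)+1$. Applied layer by layer, it turns (4) into six of the seven conditions in (2). The seventh is
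$$R_1+R_3\le I(X;Y_3|V_2). \tag{5}$$
This condition has no counterpart in (4), and none for two receivers.

To compare the regions, let $\Delta(W,N)$ be the least $\epsilon\ge0$ such that
$$\big((R_1-\epsilon)^+,\dots,(R_K-\epsilon)^+\big)\in\mathscr R_{\rm hom}(N)\qquad\text{for all }R\in\mathscr R_{\rm het}. \tag{6}$$
Let $\Delta_K(q,N)$ be the supremum of $\Delta(W,N)$ over $K$-receiver channels with at most $q$ inputs and arbitrary finite output alphabets. The result of [18] recalled above gives $\Delta_2(q,N)=0$ for $N\ge q(q+1)$.

## III. Main Results

**Theorem 1.** For every $q\ge8$ there is a constant $C_q$ such that, for all $N\ge2$,
$$\frac{1}{30000\,N\ln(100N)}\le\Delta_3(q,N)\le\frac{C_q}{N\ln N}.$$
Moreover, for every $\eta>0$ there are a single three-receiver channel $W$ with eight inputs and a constant $c>0$ such that $\Delta(W,N)\ge cN^{-1-\eta}$ for all $N$.

We prove the upper bound first. The lower bounds follow from the example in Theorem 2 below.

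### A. The Upper Bound

**Lemma 1.** Every tuple satisfying (3) is a convex combination of standard tuples.

*Proof.* We use induction on $K$, the case $K=1$ being trivial. For $j\in[0:K]$ put
$$a_k(j)=I(U^j;Y_k)-(R_1+\dots+R_j).$$
Condition (3) says that $a_k(j(k))\ge a_k(i)$ for all $i<k$. It can therefore be met exactly when $a_k$ has a maximizer in $[k:K]$. Take $j(k)$ to be such a maximizer.

If $k\mapsto j(k)$ is onto $[1:K]$, it is the identity and the tuple is standard. Otherwise it misses some $l\in[1:K-1]$. Merge layers $l$ and $l+1$ into one layer of rate $R_l+R_{l+1}$. Assign this layer to one of the receivers $l$ and $l+1$, and discard the other. This only deletes the entry $a_k(l)$ from each sequence, so every remaining receiver keeps a maximizer at or after its own layer.

By induction, both resulting $(K-1)$-tuples are convex combinations of standard tuples. A standard tuple stays standard when the discarded receiver is put first, with rate zero and a constant layer. The original tuple is a convex combination of the two tuples so extended. ∎

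The next lemma, proved in Appendix A, is the source of the factor $\ln N$.

**Lemma 2.** Let $Q\to U\to Y$ be a Markov chain, where $Q$ is uniform on $T$ values and $U$ has at most $r$ values. Suppose that $L\ge55$ and that $|p(u|Q=j)-p(u)|\le1/L$ for all $u$ and $j$. Then
$$I(Q;Y)\le\frac{8\ln T}{\ln L}\,I(U;Y)+\frac{2r^2}{L^{3/2}}.$$

*Proof of the upper bound in Theorem 1.* Put
$$r=q+5,\qquad L=\Big\lfloor\frac N{2r^3}\Big\rfloor,\qquad \epsilon=\frac{8r}{L\ln L}+\frac{2r^2}{L^{3/2}}.$$
Since $\Delta_3(q,N)\le\ln q$ for every $N$, it is enough to prove $\Delta_3(q,N)\le\epsilon$ when $L\ge55$.

The tuples $R$ for which the membership in (6) holds form a closed convex set. By Lemma 1, we need only consider a triple satisfying (4). The bounds in (4) depend only on $p(x)$, the three entropies $H(Y_k|U_1)$, and the two entropies $H(Y_k|U_1,U_2)$ for $k=2,3$. Apply Carathéodory's theorem to $U_1$, and then to $U_2$ given each value of $U_1$. After relabeling, both variables have at most $r$ values.

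If $R_2=0$, take $V_1=U_1$, take $V_2$ constant, and obtain $V_3$ from a functional representation of $X$ given $U_1$. Then (2) holds. Now assume $R_2>0$, and put
$$T=\Big\lceil\frac r{LR_2}\Big\rceil.$$

*Construction.* We generate $U_2$ by systematic sampling [11], with the randomness divided between the first two messages. Let $D_1$ and $D_2$ be uniform on $[0:L-1]$, let $Q$ be uniform on $[0:T-1]$, and let $F$ be uniform on $[0,1)$. Take these variables and $U_1$ to be mutually independent. Set
$$D=(D_1+D_2)\bmod L,\qquad \xi=\frac1L\Big(D+\frac{Q+F}{T}\Big),$$
so that $\xi$ is uniform on $[0,1)$.

For each $u_1$, divide $[0,1)$ into half-open intervals of lengths $p(u_2|u_1)$. Let $U_2$ be the label of the interval containing $\xi$ in the division for $U_1$. Write $X$ as a function of $(U_1,U_2,V_3)$, where $V_3$ is independent of all the preceding variables and has at most $r^3$ values. Finally, put
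$$V_1=(U_1,D_1,Q),\qquad V_2=(D_2,F).$$
Then $V_1,V_2,V_3$ are independent, and $(U_1,U_2,X)$ has its original distribution.

*Alphabets.* The divisions have at most $r(r-1)$ interior endpoints in total. Comparing $\xi$ with one of them amounts to comparing $(D,Q,F)$ lexicographically with a fixed triple. Hence $X$ depends on $Q$ only through one of at most $2r^2$ classes, and on $F$ only through one of at most $r^2$ classes. Replacing $Q$ and $F$ by their classes changes none of the quantities in (2). It leaves each $V_k$ with at most $2r^3L\le N$ values.

*Rates.* The variable $V_2$ is independent of $(U_1,D,Q)$. The pair $(D,Q)$ selects one of $LT$ equal cells of $[0,1)$. If this cell contains $b$ interior endpoints of the division for $U_1$, the conditional entropy of $U_2$ is at most $\ln(1+b)\le b$. Thus
$$I(V_2;Y_3)\le I(V_2;U_1,U_2)\le H(U_2|U_1,D,Q)\le\frac r{LT}\le R_2. \tag{7}$$

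Next, $D_1$ is independent of $(U_1,Q,D,F,V_3)$, so $I(V_1;Y_k)=I(U_1,Q;Y_k)$. Also $I(V_1,V_2;Y_k)=I(U_1,U_2;Y_k)$. Subtracting gives
$$I(V_2;Y_k|V_1)=I(U_2;Y_k|U_1)-I(Q;Y_k|U_1).$$
Given $(Q,F)$, the variable $\xi$ is uniform on a grid of spacing $1/L$. Conditioning on $Q$ therefore changes the probability of any interval by at most $1/L$. Lemma 2, applied for each $u_1$, and the data processing inequality yield
$$I(Q;Y_k|U_1)\le\rho\, I(U_2;Y_k|U_1)+\frac{2r^2}{L^{3/2}},\qquad \rho=\min\Big\{1,\frac{8\ln T}{\ln L}\Big\}.$$
Since $R_2\ln T\le R_2(T-1)\le r/L$, we have $\rho R_2\le8r/(L\ln L)$. It follows that
$$I(V_2;Y_k|V_1)\ge\min\{I(U_2;Y_k|U_1),R_2\}-\epsilon. \tag{8}$$

We now verify (2) for the triple $(R_1,(R_2-\epsilon)^+,R_3)$.

- For $\mathcal S=\{1\}$, $\{1,2\}$, $\{3\}$, and $\{1,2,3\}$, the right side of (2) is at least the corresponding bound in (4).
- For $\mathcal S=\{2\}$, the right side is nonnegative, and it is at least $R_2-\epsilon$ by (8) and (4).
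- For $\mathcal S=\{2,3\}$, the right side is $I(V_2;Y_3|V_1)+I(X;Y_3|U_1,U_2)$. This is at least $R_3$, and it is at least $R_2+R_3-\epsilon$ by (8) and (4).
- For $\mathcal S=\{1,3\}$, the right side is $I(X;Y_3)-I(V_2;Y_3)$, which is at least $R_1+R_3$ by (7) and (4).

Hence $\Delta_3(q,N)\le\epsilon$. ∎

### B. The Example

For $\theta\in[0,1/4]$, the channel $W_\theta$ has input $X=(A,B,C)\in\{0,1\}^3$ and the following outputs. Each random choice uses fresh, independent randomness.

- $Y_3=(B,\,J,\,C\oplus JA)$, where $J$ is a fair bit.
- $Y_2=(\tilde A,\tilde B,Z)$. Here $\tilde A$ equals $A$ with probability $1/2$, $\tilde B$ equals $B$ with probability $\theta$, and each is erased otherwise. The bit $Z$ equals $1$ if $B=1$, and is fair if $B=0$.
- $Y_1$ equals $\tilde A$ with probability $17/32$ if $Z=0$, and with probability $15/32$ if $Z=1$. It is erased otherwise.

Thus $Y_1$ is a degraded version of $Y_2$, and it reveals $A$ with probability $1/4-B/64$. The symbol $B=1$ is useful to receiver 2 and costly to receiver 1, as in signaling under a cost constraint [15]. The component $C\oplus JA$ gives receiver 3 interference that the sender cannot cancel for both values of $J$, in the spirit of [9].

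For $B\sim\mathrm{Bern}(s)$, the information $I(B;\tilde B,Z)$ equals
$$f(s)=\theta h(s)+(1-\theta)z(s),\qquad z(s)=h\Big(\frac{1-s}2\Big)-(1-s)\ln2.$$
For $t\in(0,1/100]$, define a rate triple $R^*$ and a number $\nu$ by
$$R_1^*=\Big(\frac14-\frac t{64}\Big)\ln2,\qquad R_2^*=f(t),\qquad R_3^*=\ln2+h(t)-R_1^*-R_2^*,$$
$$\nu=\exp\Big(\frac{h(t)-f(t)}t-1\Big).$$

**Theorem 2.** Let $\theta\in[0,1/4]$ and $t\in(0,1/100]$. The following hold for $W_\theta$.

(a) The triple $R^*$ is achieved by heterogeneous coding with binary layers, and is Pareto optimal in the capacity region.

(b) The least $N$ for which $R^*\in\mathscr R_{\rm hom}(N)$ satisfies $\nu\le N<\nu+4$.

(c) For every $N\le\nu$,
$$\Delta(W_\theta,N)\ge\frac{(8\theta+t)\,t\ln(\nu/N)}{1600\,\big(1+2\theta\ln(1/t)\big)}.$$

On the fixed channel $W_0$, we have $R_2^*=t\ln2+O(t^2)$ and $\nu=1/(2t)+O(1)$ as $t\to0$. Part (b) then gives the formula in the Introduction.

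Before the proof, we record some estimates. Direct calculation gives
$$z(0)=0,\qquad z'(s)=\ln2-\frac12\ln\frac{1+s}{1-s},\qquad z''(s)=-\frac1{1-s^2}.$$
Hence $z(t)\le t\ln2$ and $f(t)/t\ge f'(t)\ge\frac34z'(t)\ge\frac12$. Also $1-t\le h(t)/t-\ln(1/t)\le1$. Since $h-f=(1-\theta)(h-z)$, these bounds give
$$e^{-1}t^{\theta-1}\le\nu\le e^{-1/2}t^{-1}. \tag{9}$$
By the definition of $\nu$,
$$R_1^*+R_3^*=\ln2+t\ln(e\nu). \tag{10}$$

*Proof of achievability in Theorem 2(a).* Let $(U_1,U_2,U_3)=(A,B,C)$ be independent, with $A$ and $C$ fair and $B\sim\mathrm{Bern}(t)$. The bounds in the left column of (4) are $R_1^*$, $f(t)$, and $\frac12\ln2+f(t)$. Those in the right column are $\ln2$, $\ln2+h(t)$, and $\ln2+h(t)$. The inequality $R_3^*\le\ln2$ holds because $h(t)<0.06<R_1^*$, and the other five are immediate. ∎

*Proof of achievability in Theorem 2(b).* Let $L$ be the least even integer with $L\ge\nu+1$. Then $L<\nu+3$, and $Lt<1$ by (9). Let $V_1$ be uniform on $[1:L]$. Let $V_2$ take each value in $[1:L]$ with probability $t$, and the value $0$ otherwise. Let $V_3$ be a fair bit. Take these variables independent, and put
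$$A=V_1\bmod2,\qquad B=\mathbf 1\{V_1=V_2\},\qquad C=V_3.$$
The bit $B$ is $\mathrm{Bern}(t)$ and independent of $V_1$. All conditions in (2) other than (5) therefore coincide with those just checked. For (5), we have $I(X;Y_3|V_2)=\ln2+H(B|V_2)$, and
$$H(B|V_2)=Lt\,h(1/L)=t\Big(\ln(L-1)+L\ln\frac L{L-1}\Big)\ge t\ln(e\nu).$$
By (10), condition (5) holds. The largest alphabet has $L+1<\nu+4$ letters. ∎

### C. The Converse

The alphabet size enters through the following inequality. Its point is that $\ln N$ is multiplied by the probability of the rare symbol.

**Lemma 3.** Let $G$ and $V$ be independent, and let $V$ have at most $N$ values. If $B$ is a binary function of $(G,V)$ with $\mathsf P\{B=1\}=\tau$, then
$$H(B|V)\le I(G;B)+\tau\ln(eN).$$

*Proof.* We may assume $0<\tau<1$. By independence,
$$H(B|V)=I(G;B,V)=I(G;B)+I(G;V|B).$$
Clearly $I(G;V|B=1)\le\ln N$. Mutual information is the least relative entropy from the joint distribution to a product distribution, so
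$$I(G;V|B=0)\le D\big(p_{GV|B=0}\,\big\|\,p_Gp_V\big)=\ln\frac1{1-\tau}\le\frac\tau{1-\tau}.$$
Averaging the two cases proves the claim. ∎

We also need a single-letter bound for the first two receivers, proved in Appendix B. Put
$$\omega=\ln(1/t),\qquad \beta=1+2\theta\omega,\qquad \mu=\frac\theta2+\frac t{16}.$$

**Lemma 4.** For $\ell\in[0,2\omega]$, let $\lambda=64(f'(t)+\mu\ell)/\ln2$. Then $0<\lambda\le93\beta$. Every Markov chain $G\to X\to(Y_1,Y_2)$ on $W_\theta$ with $\mathsf P\{B=1\}=\tau$ satisfies
$$\lambda\big(I(G;Y_1)-R_1^*\big)+\big(I(X;Y_2|G)-R_2^*\big)\le-\mu\big(I(G;B)+\ell(\tau-t)\big).$$

*Proof of the remaining claims of Theorem 2.* We first check that receiver 3 is more capable than receiver 2. For any input distribution,
$$\begin{aligned}
I(X;Y_3)&=H(B)+\tfrac12H(C|B)+\tfrac12H(C\oplus A|B)\\
&\ge H(B)+\tfrac12H(A|B)\ \ge\ I(X;Y_2).
\end{aligned}$$
The first line also shows that $I(X;Y_3)\le\ln2+H(B)$.

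This ordering is known to extend to blocks [4], [10]. Indeed, replace the outputs $Y_{2i}$ by $Y_{3i}$ one at a time. The $i$th replacement changes the information about $X^n$ by
$$I(X_i;Y_{3i}|Y_3^{i-1},Y_{2,i+1}^n)-I(X_i;Y_{2i}|Y_3^{i-1},Y_{2,i+1}^n)\ge0.$$
Consequently, for every distribution of $X^n$,
$$I(X^n;Y_1^n)\le I(X^n;Y_2^n)\le I(X^n;Y_3^n). \tag{11}$$

*Arbitrary codes.* Consider any sequence of codes achieving $R$. Following Gallager's converse [6], put $G_i=(M_1,M_3,Y_2^{i-1})$. Let $Q$ be an independent uniform time index, and set
$$G=(Q,G_Q),\qquad X=X_Q,\qquad Y_k=Y_{kQ},\qquad \tau=\mathsf P\{B_Q=1\}.$$
We omit the $o(n)$ terms from Fano's inequality. Degradedness and memorylessness give
$$nR_1\le\sum_iI(M_1,Y_1^{i-1};Y_{1i})\le\sum_iI(G_i;Y_{1i})\le nI(G;Y_1), \tag{12}$$
$$nR_2\le I(M_2;Y_2^n|M_1,M_3)=nI(X;Y_2|G). \tag{13}$$
Using degradedness again, and then (11) conditionally on $M_3$,
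$$\begin{aligned}
n(R_1+R_2+R_3)&\le I(X^n;Y_2^n|M_3)+I(M_3;Y_3^n)\\
&\le I(X^n;Y_3^n)\ \le\ n\big(\ln2+h(\tau)\big).
\end{aligned} \tag{14}$$
By concavity, $h(\tau)\le h(t)+h'(t)(\tau-t)$. Combine (12)–(14) with Lemma 4 for $\ell=h'(t)\in[0,2\omega]$. The terms in $\tau-t$ cancel. Letting $n\to\infty$, we find that the capacity region satisfies
$$\lambda(R_1-R_1^*)+(R_2-R_2^*)+\mu\sum_{k=1}^3(R_k-R_k^*)\le0.$$
Every rate has a positive coefficient, so $R^*$ is Pareto optimal. This completes (a).

*Homogeneous codes.* Now suppose that the codes satisfy (1) with $N\le\nu$. Then
$$\begin{aligned}
n(R_1+R_3)&\le I(X^n;Y_1^n|M_2,M_3)+I(M_3;Y_3^n|M_2)\\
&\overset{\rm(i)}{\le}I(X^n;Y_3^n|M_2)\\
&\le\sum_i\Big(\ln2+H\big(B_i\,\big|\,v_{2i}(M_2)\big)\Big)\\
&\overset{\rm(ii)}{\le}\sum_i\Big(\ln2+I(M_1,M_3;B_i)+\mathsf P\{B_i=1\}\ln(eN)\Big)\\
&\le n\big(\ln2+I(G;B)+\tau\ln(eN)\big).
\end{aligned}$$
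Step (i) uses (11) conditionally on $(M_2,M_3)$. Step (ii) is Lemma 3 for the independent variables $(M_1,M_3)$ and $v_{2i}(M_2)$. Dividing by $n$ and subtracting (10),
$$R_1+R_3-R_1^*-R_3^*\le I(G;B)+(\tau-t)\ln(eN)-t\ln(\nu/N). \tag{15}$$

By (9), $\ln(eN)\le1+\omega\le2\omega$, so Lemma 4 applies with $\ell=\ln(eN)$. Combine it with (12) and (13), and add $\mu$ times (15). All terms that depend on the code cancel. Letting $n\to\infty$, we find that every $R\in\mathscr R_{\rm hom}(N)$ satisfies
$$(\lambda+\mu)(R_1-R_1^*)+(R_2-R_2^*)+\mu(R_3-R_3^*)\le-\mu t\ln(\nu/N). \tag{16}$$
For $N<\nu$ this excludes $R^*$, which completes (b).

Finally, put $R_k=(R_k^*-\epsilon)^+$ in (16), with $\epsilon=\Delta(W_\theta,N)$. This gives
$$(\lambda+1+2\mu)\,\epsilon\ge\mu t\ln(\nu/N).$$
Since $\lambda+1+2\mu\le100\beta$, part (c) follows. ∎

*Proof of the lower bounds in Theorem 1.* Take $t=1/(100N)$ and $\theta=1/\ln(100N)<1/4$. By (9), $\nu\ge100N/e^2$, so $\ln(\nu/N)\ge2$. Theorem 2(c) gives
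$$\Delta(W_\theta,N)\ge\frac{16\,\theta t}{4800}=\frac1{30000\,N\ln(100N)}.$$

For the second claim, fix $\theta\in(0,1/4]$ with $1/(1-\theta)<1+\eta$, and take $t=(100N)^{-1/(1-\theta)}$. Now (9) gives $\nu\ge100N/e$. Theorem 2(c) yields
$$\Delta(W_\theta,N)\ge\frac{c_\theta\,N^{-1/(1-\theta)}}{\ln(100N)}$$
for some $c_\theta>0$ and all $N$. This is at least $cN^{-1-\eta}$ for a suitable $c>0$. ∎

## IV. Discussion

The proof of (16) uses only that $X_i$ is a function of $M_1$, $M_3$, and an $N$-valued function of $M_2$. The bound therefore holds even if the first and third messages are encoded jointly in an arbitrary way, for example by binning. It also covers rate splitting and superposition maps that act on blocks of symbols. In those cases $N$ counts the joint values of all the letters of the second message on which one channel input depends.

The example uses the fewest receivers possible, by [18]. Its receivers are ordered in the more capable sense, and this cannot be strengthened to the less noisy sense. For three less noisy receivers, superposition coding with successive cancellation achieves the capacity region [12]. Successive cancellation uses only the quantities $I(U_j;Y_k|U^{j-1})$. These are preserved by functional representation, so bounded alphabets suffice there.

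The lower bounds of Theorem 1 hold for every $K\ge3$, since receivers with constant outputs can be added. The matching upper bound is proved here only for $K=3$. The channel that attains the order $1/(N\ln N)$ depends on $N$, and we do not know whether a single channel attains it.

## Appendix

### A. Proof of Lemma 2

Ignore values of probability zero, and put $g(u,y)=p(u,y)/(p(u)p(y))$. Call $(u,y)$ *heavy* if $g(u,y)>\sqrt L$, and *light* otherwise. Let $\pi(y)$ be the conditional probability, given $Y=y$, that $(U,y)$ is heavy.

Every term of
$$I(U;Y)=\sum_{u,y}p(u)p(y)\,(g\ln g-g+1)$$
is nonnegative. A heavy term is at least $p(u,y)(\frac12\ln L-1)\ge\frac14p(u,y)\ln L$, because $\ln L\ge4$. Hence
$$\sum_yp(y)\pi(y)\le\frac{4I(U;Y)}{\ln L}. \tag{17}$$
Let $\sigma(y)$ be the sum of $g(u,y)$ over the light pairs $(u,y)$. Then
$$\sigma(y)\le r\sqrt L,\qquad \sum_yp(y)\sigma(y)\le r. \tag{18}$$

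Let $\delta(y)$ be the relative entropy of $p_{Q|Y=y}$ with respect to the uniform distribution, so that $I(Q;Y)=\sum_yp(y)\delta(y)$. If $\pi(y)\ge1/2$, then $\delta(y)\le\ln T\le2\pi(y)\ln T$.

If $\pi(y)<1/2$, split the mixture $p(j|y)=\sum_up(u|y)p(j|u)$ into its heavy and light parts. The normalized light part $\tilde p$ satisfies
$$|T\tilde p(j)-1|=\frac1{1-\pi(y)}\bigg|\sum_{u:\,(u,y)\text{ light}}g(u,y)\big(p(u|j)-p(u)\big)\bigg|\le\frac{\sigma(y)}{(1-\pi(y))L}.$$
Use convexity of relative entropy. Bound the relative entropy of the normalized heavy part by $\ln T$, and that of $\tilde p$ by its $\chi^2$-divergence. This gives
$$\delta(y)\le\pi(y)\ln T+\frac{\sigma(y)^2}{(1-\pi(y))L^2}.$$

In both cases, $\delta(y)\le2\pi(y)\ln T+2\sigma(y)^2/L^2$. Averaging over $y$ and using (17) and (18) proves the lemma. ∎

### B. Proof of Lemma 4

Put $\kappa=f'(t)+\mu\ell$. We have $\frac12\le f'(t)\le\theta\omega+\ln2$ and $0\le\mu\ell\le\theta\omega+t\omega/8$. Since $t\omega<0.05$, it follows that $\frac12\le\kappa\le\beta$. Therefore $46\le\lambda\le93\beta$.

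Let $S=\mathsf P\{B=1|G\}$ and $\gamma=\mathbb E[(S-t)^2]$. We will twice use the bound
$$d(a\|b)\le\frac{(a-b)^2}{b(1-b)}. \tag{19}$$

*Receiver 1.* Let $E$ be the indicator that $Y_1$ is not erased. Then
$$I(G;Y_1)\le I(G;E)+\mathsf P\{E=1\}\big(\ln2-H(A|G,E=1)\big).$$
Since $\mathsf P\{E=1|G,X\}\ge1/5$, the event $\{E=1\}$ can be randomly thinned to an event of probability $1/5$ that is independent of $(G,X)$. Conditioning on whether this smaller event occurs gives
$$\mathsf P\{E=1\}\,H(A|G,E=1)\ge\tfrac15H(A|G).$$
By (19),
$$I(G;E)\le\mathbb E\,d\Big(\frac14-\frac S{64}\,\Big\|\,\frac14-\frac t{64}\Big)\le\frac{7\gamma}{64^2}.$$
Now use $\mathsf P\{E=1\}=1/4-\tau/64$, together with $\lambda\ge5$ and $7\lambda/64^2\le\beta/6$. We obtain
$$\lambda\big(I(G;Y_1)-R_1^*\big)\le-\kappa(\tau-t)-H(A|G)+\frac{\beta\gamma}6. \tag{20}$$

*Receiver 2.* We need a weak form of the refined Pinsker inequality of [13], which we prove directly. For $s\in[0,1]$, put $w_u=t+u(s-t)$, so that $w_u\le t+u$. Taylor's formula gives
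$$\begin{aligned}
d(s\|t)&=(s-t)^2\int_0^1\frac{1-u}{w_u(1-w_u)}\,du\ \ge\ (s-t)^2\int_0^1\frac{1-u}{t+u}\,du\\
&\ge(\omega-1)(s-t)^2\ \ge\ \frac{2\omega}3(s-t)^2.
\end{aligned} \tag{21}$$

We have $h(t)+h'(t)(s-t)-h(s)=d(s\|t)$, $z''\le-1$, and $\theta\le1/4$. Hence
$$\begin{aligned}
f(t)+f'(t)(s-t)-f(s)&\ge\theta\,d(s\|t)+\tfrac38(s-t)^2\\
&\ge\mu\,d(s\|t)+\tfrac\beta6(s-t)^2.
\end{aligned}$$
The last step applies (21) to half of the term $\theta\,d(s\|t)$. It also uses $\frac18(s-t)^2\ge\frac t{16}d(s\|t)$, which follows from (19).

By the chain rule, $I(X;Y_2|G)\le\mathbb Ef(S)+H(A|G)$. Moreover,
$$\mathbb E\,d(S\|t)=I(G;B)+d(\tau\|t)\ge I(G;B).$$
Therefore
$$I(X;Y_2|G)-R_2^*\le f'(t)(\tau-t)+H(A|G)-\mu I(G;B)-\frac{\beta\gamma}6. \tag{22}$$
Adding (20) and (22), and using $f'(t)-\kappa=-\mu\ell$, proves the lemma. ∎
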